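# Tight Worst-Case Rates for Subspace Newton Methods Whose Anchors Are Built from Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

One anchor direction makes randomized subspace Newton methods converge superlinearly in the number of outer iterations, but those iterations consume a growing number of sketch rows. We ask how much progress is possible per row when many anchors may be kept. We consider methods that build their anchors and steps from Gaussian sketch rows, with coefficients computed arbitrarily from the reduced gradients and Hessians. For every large $\kappa$ and $n\ge\kappa^8$, we construct an $n$-dimensional quadratic with condition number $\kappa$ on which every such method with at most $n/\kappa^8$ anchors asymptotically needs $\Omega(n\sqrt\kappa)$ rows per digit of accuracy, almost surely. We also treat Hessians with a fixed number $L\ge2$ of geometrically spaced eigenvalues of comparable multiplicities. For large $\kappa$ and between one and $n/(\log\kappa)^{6L}$ anchors, the optimal cost is then $\Theta_L\big(n(\log\kappa/\log\log\kappa)^{L-1}\big)$ rows per digit. When the spectrum is known, one anchor attains both bounds.

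## 1 Introduction

The basic model for local convergence to a nondegenerate minimizer is

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12(x-x_*)^\top H(x-x_*),\qquad \lambda_{\max}(H)=1,\quad \lambda_{\min}(H)=1/\kappa. \tag{1}$$

Randomized subspace Newton methods solve (1) through its restrictions to random subspaces. Each new sketch row costs one Hessian-vector product (HVP).

**Prior work on anchored subspaces.** Purely random subspaces give linear convergence (Gower et al., 2019) and no more (Fuji et al., 2025). Anonymous (2026) adds an *anchor*, an approximate Newton direction obtained from $T_k$ randomized Kaczmarz steps with $r$ Gaussian rows each. The resulting method, ARS-RN, converges superlinearly when $T_k$ is a large enough multiple of $\log k$. That theorem counts outer iterations. It leaves open how much work a better inner solver, a better warm start or additional anchors could save.

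**A limitation of existing lower bounds.** Arbitrary randomized algorithms need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ HVPs in high dimension (Dereziński et al., 2026; Shamir, 2026). Such bounds cannot exceed $n$, because $n$ products determine $H$. The regime of ARS-RN lies beyond this point, so a lower bound for it must use the fact that few vectors are stored.

Memory lower bounds are known for streams of isotropic Gaussian equations (Sharan et al., 2019; OpenAI, 2026), but they do not involve $\kappa$. Sharan et al. conjecture that subquadratic memory forces a polynomial dependence on $\kappa$. This leads to the following question:

> *How far can anchors built from random sketches reduce the cost of ill-conditioning, and do many anchors help more than one?*

**Contributions of this work.** We answer this question for the class defined in Section 2, which contains ARS-RN with its superlinear schedule.

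- With up to $n/\kappa^8$ anchors and $\kappa$ large, the optimal worst-case cost is $\Theta(n\sqrt\kappa)$ rows per digit (Theorem 3.1). The lower bound holds on one fixed quadratic and persists to arbitrarily high accuracy.
- With $L$ widely separated eigenvalues of comparable multiplicities, each gap multiplies the optimal cost by $\Theta_L(\log\kappa/\log\log\kappa)$, even with $n/(\log\kappa)^{6L}$ anchors (Theorem 3.2). Conjugate gradients solves these problems with $L$ products, so this cost is not explained by polynomial degree.

Table 1: Lower bounds on products or rows needed for small relative error $\varepsilon$. The first three rows allow more general algorithms than ours.

| Source | Algorithms | Spectrum | Lower bound |
|---|---|---|---|
| Dereziński et al. (2026); Shamir (2026) | unrestricted, $n$ grows with $1/\varepsilon$ | worst case | $\sqrt\kappa\log\frac1\varepsilon$ |
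| Sharan et al. (2019) | $o(n^2)$ bits | $\kappa=1$ | $n\log\log\frac1\varepsilon$ |
| OpenAI (2026) | $O(n^2)$ bits | $\kappa=1$ | $n\log\frac1\varepsilon$ |
| Theorem 3.1 | $n/\kappa^8$ anchors | worst case | $n\sqrt\kappa\log\frac1\varepsilon$ |
| Theorem 3.2 | $n/(\log\kappa)^{6L}$ anchors | $L$ eigenvalues | $n\big(\frac{\log\kappa}{\log\log\kappa}\big)^{L-1}\log\frac1\varepsilon$ |

The lower bounds are the contribution. The first matching method is the accelerated random search of Nesterov & Spokoiny (2017). The second is the big-step-little-step recursion of Kelner et al. (2022), with batch sizes tuned to gain the $\log\log\kappa$ factors. Kelner et al. also prove a lower bound for gradient methods, but it needs clusters that contain many distinct eigenvalues.

Large multiplicities were used to reduce adaptive algorithms to polynomials by Chewi et al. (2024), Dereziński et al. (2026) and Shamir (2026). Chebyshev spectra are classical (Nemirovski & Yudin, 1983). Our reduction tracks an additional quantity: the noise that a method must add to a stored vector whenever it multiplies by $H$ through sketches.

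**Notations.** Norms are Euclidean or spectral. We write $g_t=\nabla f(x_t)$, $\log^+=\max\{\log,0\}$, and $\Pi_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 The Class of Anchored Methods

> **Algorithm 1** Anchored subspace method with $m$ anchors
>
> **Input:** $x_0\in\mathbb R^n$, anchors $Y_0\in\mathbb R^{m\times n}$, inspection times $\mathcal I$.
>
> For $t=0,1,2,\dots$:
> 1. If $t\in\mathcal I$, receive $H$, $x_*$ and $\xi_0,\dots,\xi_{t-1}$.
> 2. Sample $\xi_t\sim\mathcal N(0,I_n)$ and let $P_t=\begin{bmatrix}Y_t\\ \xi_t^\top\end{bmatrix}$.
> 3. Receive the reduced model $f(x_t),\ P_tg_t,\ P_tHP_t^\top$.
> 4. Choose $u_t\in\mathbb R^{m+1}$ and $Q_t\in\mathbb R^{m\times(m+1)}$. Set $x_{t+1}=x_t+P_t^\top u_t$ and $Y_{t+1}=Q_tP_t$.

Let $D_t$ be the distance from $x_*$ to $x_t+\operatorname{range}(Y_t^\top)$. An *anchored method* is an instance of Algorithm 1 that satisfies the following condition.

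**Condition 2.1.**

(a) The coefficients $u_t,Q_t$ are measurable functions of an independent random seed and of everything received so far in lines 1 and 3.

(b) The set $\mathcal I$ is deterministic and contains at most two of any $n$ consecutive integers.

(c) The inputs $x_0,Y_0$ are deterministic and $D_0>0$.

Scalar memory, precision and computation are unlimited, and descent is not required. A sketch with $s$ rows is obtained by holding its rows in spare anchors. Line 1 lets a method occasionally read any quantity outside the reduced model, such as $\|g_t\|$. Even a method that knows $x_*$ can move only along the rows of $P_t$.

**ARS-RN as an anchored method.** In the notation of Anonymous (2026), store the Kaczmarz iterate, the last outer step and the rows of the current sketch. This takes $m=\max\{r,s\}+2$ anchors.

The Kaczmarz updates, the subproblem with either regularizer, and the Armijo test on (1) use the reduced model together with $\|g_k\|$ and $\|y_k\|$. The warm start also uses $g_{k-1}^\top H(x_k-x_{k-1})$. One inspection before each inner loop and one after it supply these scalars. Hence Condition 2.1(b) holds when $rT_k\ge n$.

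**HVP-based cost.** Each step draws one row and costs one HVP. We measure progress per row by

$$\overline\rho=\limsup_{t\to\infty}\frac1t\log\frac1{\|x_t-x_*\|},\qquad \underline\rho=\liminf_{t\to\infty}\frac1t\log\frac1{\|x_t-x_*\|}.$$

The number of rows per digit is proportional to the reciprocal of the rate.

**Streaming regression.** In the variable $H^{1/2}x$, step $t$ receives an exact linear equation with coefficient vector $H^{1/2}\xi_t\sim\mathcal N(0,H)$. The anchors are stored combinations of equations, and the reduced model lists their residuals and inner products. Our bounds therefore apply to streaming solvers that use only these data.

## 3 Theoretical Analysis

### 3.1 Reduction to polynomials

**Assumption 3.1.** The distinct eigenvalues $1=\lambda_1>\dots>\lambda_L>0$ of $H$ have multiplicities $d_j\ge d:=n/(2L)$.

Suppose that the columns of $Z$ are the current error and anchors, and that a block $G$ of new Gaussian vectors arrives. A method can correlate combinations of the new vectors with $HZ$. The first lemma shows that it can create little correlation with the remaining old directions.

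**Lemma 3.1.** *Suppose that Assumption 3.1 holds and that $1\le q\le J\le B\le cd$. Let $\mathcal S$ be a fixed $H$-invariant subspace of dimension at most $J$ that contains the columns of a fixed matrix $Z$. Put $\mathcal M=\mathcal S\cap\operatorname{range}(HZ)^\perp$. Let $G\in\mathbb R^{n\times B}$ be standard Gaussian, and let $U\in\mathbb R^{B\times q}$ be a measurable function of $(G^\top HZ,G^\top HG)$ with orthonormal columns. Then, with probability at least $1-4e^{-J/2}$,*

$$\|\Pi_{\mathcal M}GU\|^2\le C\big(B\sqrt{B/d}+J\big).$$

An unrestricted $U$ could make the left side of order $B$. Thus a block acts as one multiplication by $H$, accompanied by noise in nearly new directions. The next definition idealizes this behavior.

**Definition 3.1.** Let $h>0$, and let $\mathcal V_1,\dots,\mathcal V_K$ be mutually orthogonal subspaces of a Euclidean space. An *$h$-chain* is a sequence $\mathcal P_0=\{0\},\mathcal P_1,\dots,\mathcal P_K$ of real linear spaces of vector-valued polynomials such that every $p\in\mathcal P_b$, $b\ge1$, has a representation

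$$p(\lambda)=p'(\lambda)+\lambda w(\lambda)+\zeta,\qquad p',w\in\mathcal P_{b-1},\quad \zeta\in\mathcal V_b, \tag{2}$$

with

$$\lambda_j^2\|w(\lambda_j)\|^2\le h\frac{n}{d_j}\|\zeta\|^2\qquad(1\le j\le L). \tag{3}$$

A pair $(\tau,\Lambda)$ with $\tau,\Lambda\ge1$ is a *barrier* for $H$ if

$$\|p(0)\|\le\Lambda\max_j\|p(\lambda_j)\|$$

for every $h\le1/(16L)$, every $h$-chain and every $p\in\mathcal P_b$ with $bh\le\tau$.

Here $p(0)$ records the noise added to a vector, and $p(\lambda_j)$ records what remains of it in the $j$-th eigenspace. A barrier limits how much of the noise can be removed with about $\tau n$ rows.

**Proposition 3.1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption 3.1 holds, that $(\tau,\Lambda)$ is a barrier for $H$, and that $m+1\le c_0n/(L^8\tau^6)$. Put $\Psi=\log(2L\tau\Lambda)$. Then every anchored method satisfies*

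$$\overline\rho\le\frac{C\Psi}{n\tau}\quad\text{a.s.},\qquad \mathbb E\log^+\frac{D_0}{\|x_t-x_*\|}\le C\Psi\Big(1+\frac t{n\tau}\Big)\quad\text{for all }t.$$

*Proof sketch.* Over a window of about $\tau n$ rows, Lemma 3.1 shows that the stored vectors follow an $h$-chain. Reducing $D_t$ requires a displacement comparable to $D_t$, and that displacement brings noise. The barrier keeps part of the noise in the error at the end of the window. Appendix B.1 gives the full proof. □

### 3.2 The worst case for a given condition number

The polynomials in a chain may have high degree, but their growth in the complex plane is controlled by $bh$.

**Lemma 3.2.** *In an $h$-chain, every $p\in\mathcal P_b$ satisfies*

$$\|p(z)\|\le\sqrt2\,\exp\Big(bh\frac n{d_1}|z-1|^2\Big)\|p(1)\|\qquad(z\in\mathbb C).$$

When $d_1\ge n/4$, it follows that $p$ is well approximated by a polynomial of degree $O(1+bh)$. Chebyshev's extremal property then gives a barrier.

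**Theorem 3.1.** *There are absolute constants $\kappa_0,C$ such that the following holds for $\kappa\ge\kappa_0$ and $n\ge\kappa^8$.*

*(a) There is a matrix $H$ as in (1) such that, for every $x_*$, every anchored method with $m\le n/\kappa^8$ satisfies*

$$\overline\rho\le\frac C{n\sqrt\kappa}\quad\text{a.s.},\qquad \mathbb E\log^+\frac{D_0}{\|x_t-x_*\|}\le C\Big(\log\kappa+\frac t{n\sqrt\kappa}\Big)\quad\text{for all }t.$$

*(b) A method with one anchor and no inspections, given $\kappa$, has $\underline\rho\ge1/(2(n+2)\sqrt\kappa)$ a.s. on every problem (1).*

The proofs are in Appendices B.2 and C.1.

**Corollary 3.1.** *Run ARS-RN on the problem of Theorem 3.1(a), with $\max\{r,s\}+2\le n/\kappa^8$ and $x_*\notin x_0+\operatorname{span}\{y_{-1}\}$. Suppose that its schedule is deterministic and that $rT_k\ge n$ for all large $k$. Then its outer iterates satisfy*

$$\limsup_{k\to\infty}\frac{\log(1/\|x_k-x_*\|)}{\sum_{i<k}(rT_i+s)}\le\frac C{n\sqrt\kappa}\quad\text{a.s.}$$

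*Proof.* Condition on the finitely many outer iterations before $rT_k\ge n$ holds permanently. At that time $D_t>0$ a.s., by Step 4 of Appendix B.1. The rest of the run is an anchored method. □

For comparison, the inner contraction in the analysis of ARS-RN is governed by a constant $\lambda_R$, which is $O(r/(n\kappa))$ on this problem (Appendix B.2). Theorem 3.1 shows that a redesign within the class can raise the rate per row to order $1/(n\sqrt\kappa)$, and no further.

### 3.3 Hessians with few distinct eigenvalues

Polynomial degree gives no obstruction once it reaches $L$. A different obstruction remains. New noise in one eigenspace is hidden from the reduced model until the noise in the preceding eigenspace has been greatly reduced. These delays multiply.

**Lemma 3.3.** *Fix $L\ge2$. Suppose that Assumption 3.1 holds with $\lambda_j=\gamma^{1-j}$, where $\gamma$ is sufficiently large in terms of $L$. Put $\ell=\log\gamma$. Then $(\tau,2)$ is a barrier for*

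$$\tau=\frac1{16L}\Big\lfloor\frac\ell{2\log6}\Big\rfloor\Big\lfloor\frac\ell{2L\log\ell}\Big\rfloor^{L-2}.$$

**Theorem 3.2.** *In the setting of Lemma 3.3, suppose that $n\ge\ell^{6L}$, and let*

$$\rho_L=\frac1n\Big(\frac{\log\log\gamma}{\log\gamma}\Big)^{L-1}.$$

*There are constants $c_L,C_L>0$, depending only on $L$, such that:*

*(a) every anchored method with $m\le n/\ell^{6L}$ has $\overline\rho\le C_L\rho_L$ a.s.;*

*(b) a method with one anchor and no inspections, given the eigenvalues, has $\underline\rho\ge c_L\rho_L$ a.s.*

Since $\kappa=\gamma^{L-1}$, this gives the cost stated in the introduction. The proofs are in Appendices B.3 and C.2.

## 4 Conclusion

We determined, up to constants, the best local rate per sketch row for anchored methods in two settings: the worst case for a given condition number, and a fixed number of widely separated eigenvalues. In both settings one anchor is optimal throughout the stated range of $m$.

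The results concern Gaussian sketches and the class of Section 2. They do not cover methods that use the gradient itself as an anchor or read $P_tP_t^\top$ at every step, nor ARS-RN with a fixed budget $rT<n$. Theorem 3.1 is an analogue of the conjecture of Sharan et al. (2019) for this class, and does not settle that conjecture for general algorithms. We have not optimized the exponents $8$ and $6L$, and we leave open the case where $m$ is a fixed fraction of $n$.

## A Properties of Gaussian Random Matrices

Let $X$ be an $a\times b$ standard Gaussian matrix. We use three standard facts.

**(G1)** For $u\ge0$, $\mathbb P(\|X\|>\sqrt a+\sqrt b+u)\le e^{-u^2/2}$. If $a\ge b$, then also $\mathbb P(\sigma_{\min}(X)<\sqrt a-\sqrt b-u)\le e^{-u^2/2}$ (Davidson & Szarek, 2001).

**(G2)** If $a\ge b$, then $X^\top X$ has a density proportional to $(\det V)^{(a-b-1)/2}e^{-\operatorname{tr}V/2}$ on the positive definite matrices (Muirhead, 1982).

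**(G3)** $\mathbb P(\chi_q^2>u)\le 2^{q/2}e^{-u/4}$, by Markov's inequality applied to $e^{\chi_q^2/4}$.

**Proof of Lemma 3.1.** Split $\mathbb R^n$ into three orthogonal $H$-invariant subspaces: $\mathcal S$, $\mathcal S^\perp\cap\ker(H-I)$, and the remainder. The second has dimension $d'\ge d_1-J\ge d/2$. With $X=\Pi_{\mathcal S}G$,

$$G^\top HZ=X^\top HZ,\qquad G^\top HG=X^\top HX+V+R,$$

where $X,V,R$ are independent and $V$ has the density $\psi$ of (G2) with $a=d'$ and $b=B$. By (G1), the event

$$\mathcal E=\big\{\|X\|\le3\sqrt B,\ \ \|V-d'I\|\le4\sqrt{Bd'}+4B\big\}$$

has probability at least $1-3e^{-B/2}$.

Fix a unit vector $v\in\mathcal M$. Write $X=X_0+v\chi^\top$, where $\chi=G^\top v$ is standard Gaussian and independent of $X_0=(I-vv^\top)X$. Since $v^\top HZ=0$, we have $G^\top HZ=X_0^\top HZ$. The observations therefore depend on $\chi$ only through

$$\Delta=X^\top HX-X_0^\top HX_0.$$

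The range of $\Delta$ lies in $\operatorname{span}\{\chi,X_0^\top Hv\}$. On $\mathcal E$, it is a difference of two positive semidefinite matrices of norm at most $9B$. Hence $\|\Delta\|\le9B$, and its trace norm is at most $18B$.

We now absorb $\Delta$ into $V$. On $\mathcal E$, for $0\le\theta\le1$ and $c$ small, the matrix $V_\theta=V+\theta\Delta$ satisfies $\|V_\theta-d'I\|\le17\sqrt{Bd'}\le d'/2$. Consequently,

$$\Big|\frac{\mathrm d}{\mathrm d\theta}\log\psi(V_\theta)\Big|=\frac12\Big|\operatorname{tr}\big[\big((d'-B-1)V_\theta^{-1}-I\big)\Delta\big]\Big|\le\omega:=CB\sqrt{B/d}.$$

Thus $\psi(V)\le e^\omega\psi(V+\Delta)$ on $\mathcal E$. Condition on $(X,R)$ and translate the integration variable $V$ by $\Delta$. This gives

$$\mathbb P\big(\mathcal E,\ \|U^\top\chi\|^2>u\big)\le e^\omega\,\mathbb P\big(\|U_0^\top\chi\|^2>u\big),$$

where $U_0=U(X_0^\top HZ,\ X_0^\top HX_0+V+R)$. The matrix $U_0$ is independent of $\chi$, so (G3) bounds the right side by $e^\omega2^{q/2}e^{-u/4}$.

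Take $u=4\omega+12J$ and a $1/2$-net of the unit sphere of $\mathcal M$ with at most $5^J$ points. The probability that $\mathcal E$ holds and some net point has $\|U^\top G^\top v\|^2>u$ is at most $e^{-J}$. If no net point does, then $\|\Pi_{\mathcal M}GU\|^2\le4u$. □

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 3.1

For an absolute constant $C_1$, put

$$q=m+1,\quad K=3\lceil C_1L^3\tau^3\rceil,\quad B=\Big\lfloor\frac{\tau n}{36K}\Big\rfloor,\quad h=\frac{36B}n,\quad J=LKq.$$

These choices give

$$\frac Bd\le\frac1{C_1},\qquad K\Big(\frac Bd\Big)^{3/2}\le C_1^{-1/2},\qquad \frac{KJ}d\le72C_1^2c_0.$$

Choose $C_1$ large and then $c_0$ small. Then $J\le\tau n/(72K)\le B$, Lemma 3.1 applies, and its bound is at most $d/(16K)$. Also $Kh\le\tau$ and $h\le1/(16L)$.

Divide time into windows of $N=KB/3$ steps, so that $\tau n/216\le N\le\tau n$. In Steps 1–3 we fix one window and condition on everything before it, including the seed.

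**Step 1: Blocks.** Cut the window into intervals of $B$ steps. By Condition 2.1(b), each interval splits into three possibly empty blocks such that inspections occur only at the first step of a block. Let $G_b\in\mathbb R^{n\times B}$, $1\le b\le K$, contain the vectors drawn in block $b$, padded with independent unused Gaussian columns.

Let the columns of $Z_b\in\mathbb R^{n\times q}$ be the error $x_t-x_*$ and the anchors after block $b$, and let $Z_0$ describe the start of the window. Every reply in block $b$ consists of $H$-inner products of combinations of the columns of $Z_{b-1}$ and $G_b$. By induction over the steps of the block,

$$Z_b=Z_{b-1}A_b+G_bU_bF_b, \tag{4}$$

where $A_b,F_b\in\mathbb R^{q\times q}$, the matrix $U_b\in\mathbb R^{B\times q}$ has orthonormal columns, and all three are measurable functions of the past and of $(G_b^\top HZ_{b-1},G_b^\top HG_b)$. By line 4 of Algorithm 1, the first row of $A_b$ is $(1,0,\dots,0)$.

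Let $\mathcal S_b$ be the smallest $H$-invariant subspace containing the columns of $Z_0,G_1U_1,\dots,G_bU_b$. It contains the columns of $Z_b$, and $\dim\mathcal S_{b-1}\le Lbq\le J$. Decompose

$$G_bU_b=HZ_{b-1}W_b+N_b^\parallel+N_b^\perp \tag{5}$$

by projecting onto $\operatorname{range}(HZ_{b-1})$, its orthogonal complement in $\mathcal S_{b-1}$, and $\mathcal S_{b-1}^\perp$. Here $W_b\in\mathbb R^{q\times q}$.

Let $E_j$ be the projector onto the $j$-th eigenspace. Apply Lemma 3.1 and (G1) conditionally on the past of each block. Outside an event of probability at most $K(L+6)e^{-K/2}\le\tau^{-2}$, we obtain, for all $b$ and $j$,

$$\|N_b^\parallel\|^2\le\frac d{16K},\quad \sigma_{\min}(E_jN_b^\perp)\ge\tfrac34\sqrt{d_j},\quad \|HZ_{b-1}W_b\|\le3\sqrt B,\quad \|G_b\|\le2\sqrt n. \tag{6}$$

For the second bound, $E_j\Pi_{\mathcal S_{b-1}^\perp}G_b$ is standard Gaussian on a space of dimension at least $d_j-B$, and multiplying by $U_b$ cannot decrease its smallest singular value. We assume (6) in Steps 2 and 3.

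**Step 2: The stored vectors follow a chain.** Define $bq\times q$ matrix polynomials by letting $\mathsf P_0$ be empty and

$$\mathsf P_b(\lambda)=\begin{bmatrix}\mathsf P_{b-1}(\lambda)(A_b+\lambda W_bF_b)\\ F_b\end{bmatrix}.$$

The orthogonal projector $\bar E_j=E_j\Pi_{\mathcal S_0^\perp}$ satisfies $\bar E_jH=\lambda_j\bar E_j$ and $\bar E_jZ_0=0$. With $N_i=N_i^\parallel+N_i^\perp$, induction from (4) and (5) yields

$$\bar E_jZ_b=\bar E_j[N_1,\dots,N_b]\,\mathsf P_b(\lambda_j).$$

The columns of $N_i^\perp$ lie in $\mathcal S_i\cap\mathcal S_{i-1}^\perp$. These subspaces are $H$-invariant, mutually orthogonal, and orthogonal to $\mathcal S_0$. By (6), the smallest singular value of $\bar E_j[N_1^\perp,\dots,N_b^\perp]$ is therefore at least $\frac34\sqrt{d_j}$. Also $\|[N_1^\parallel,\dots,N_b^\parallel]\|\le\frac14\sqrt d$. Hence

$$\|E_jZ_ba\|\ge\|\bar E_jZ_ba\|\ge\tfrac12\sqrt{d_j}\,\|\mathsf P_b(\lambda_j)a\|\qquad(a\in\mathbb R^q). \tag{7}$$

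Let $\mathcal P_b=\{\mathsf P_b(\cdot)a:a\in\mathbb R^q\}$, padded with zeros to take values in $\mathbb R^{Kq}$. Let $\mathcal V_b$ be the $b$-th group of $q$ coordinates. The polynomial $\mathsf P_ba$ has the form (2), with $p'=\mathsf P_{b-1}A_ba$, $w=\mathsf P_{b-1}W_bF_ba$, and $\zeta$ equal to $F_ba$ placed in $\mathcal V_b$. By (7) and (6),

$$\tfrac12\sqrt{d_j}\,\lambda_j\|w(\lambda_j)\|\le\|HZ_{b-1}W_bF_ba\|\le3\sqrt B\,\|\zeta\|.$$

This is (3), so $(\mathcal P_b)$ is an $h$-chain.

**Step 3: Progress in one window.** Let $D$ and $D'$ be the values of $D_t$ at the start and end of the window. Choose $a$ with first coordinate $1$ and $\|Z_Ka\|=D'$, and put $p=\mathsf P_Ka$. Iterating (4) gives

$$Z_Ka=Z_0A_1\cdots A_Ka+[G_1U_1,\dots,G_KU_K]\,p(0).$$

The first coordinate of $A_1\cdots A_Ka$ is $1$, so the first term has norm at least $D$. By the barrier and (7), $\|p(0)\|\le2\Lambda D'/\sqrt d$. Thus

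$$D\le D'+2\sqrt{Kn}\,\|p(0)\|\le\big(1+4\Lambda\sqrt{2KL}\big)D',$$

and so $\log^+(D/D')\le C\Psi$.

**Step 4: Exceptional windows and the limit.** We first bound the progress of a single step, without any restriction on inspections. The value $D_{t+1}$ is at least the distance $\tilde D_t$ from $x_*$ to $x_t+\operatorname{range}(P_t^\top)$. Work in the orthogonal complement of the anchors, which has dimension $n'\ge n/2$. Conditionally on the past, if $D_t>0$, then $(D_t/\tilde D_t)^2$ has the law of $1+\chi_1^2/\chi^2_{n'-1}$ with independent chi-square variables.

It follows that $D_t>0$ for all $t$ a.s. Moreover, $\delta_t=\log(D_t/\tilde D_t)$ has conditional second moment at most

$$\frac3{4(n'-3)(n'-5)}\le\frac C{n^2}.$$

Let $X_i$ be the sum of the $\delta_t$ over window $i$, and let $X_i'=\log^+(D/D')\le X_i$ for that window. Minkowski's inequality gives $\mathbb E[X_i^2\mid\text{past}]\le C\tau^2$. By Step 3 and the Cauchy–Schwarz inequality,

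$$\mathbb E[X_i'\mid\text{past}]\le C\Psi+C\tau\cdot\tau^{-1}\le C\Psi. \tag{8}$$

The strong law for martingale differences with bounded second moments gives $\limsup_i\frac1i\sum_{l\le i}X_l'\le C\Psi$ a.s. Chebyshev's inequality and the Borel–Cantelli lemma give $X_i/i\to0$ a.s., which handles times inside a window. Since $\|x_t-x_*\|\ge D_t$, we conclude that $\overline\rho\le C\Psi/N$ a.s.

For the expectation bound, freeze the method after step $t$ and sum (8) over the first $\lceil t/N\rceil$ windows. □

### B.2 Proofs of Lemma 3.2 and Theorem 3.1(a)

**Proof of Lemma 3.2.** Put $\alpha^2=h(n/d_1)|z-1|^2$ and $R_b^2=2(1+2\alpha^2)^b$. We show by induction that $\|p(z)\|\le R_b\|p(1)\|$ on $\mathcal P_b$. The case $b=0$ is trivial.

Rewrite (2) as $p=\hat p+(\lambda-1)w+\zeta$, where $\hat p=p'+w\in\mathcal P_{b-1}$. The vector $\zeta$ is orthogonal to all coefficients of $\hat p$ and $w$. With $a=\|\hat p(1)\|$, we therefore have $\|p(1)\|^2=a^2+\|\zeta\|^2$. The induction hypothesis, (3) with $j=1$, and Cauchy–Schwarz give

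$$\|p(z)\|^2\le R_{b-1}^2(a+\alpha\|\zeta\|)^2+\|\zeta\|^2\le R_b^2\big(a^2+\tfrac12\|\zeta\|^2\big)+\|\zeta\|^2\le R_b^2\|p(1)\|^2.$$

The last step uses $R_b^2\ge2$. Finally, $R_b\le\sqrt2e^{b\alpha^2}$. □

**Proof of Theorem 3.1(a).** Let $M=\lceil\sqrt\kappa\log\kappa\rceil$, $L=M+1$, and

$$\lambda_j=\frac{1+\kappa^{-1}}2+\frac{1-\kappa^{-1}}2\cos\frac{(j-1)\pi}M\qquad(1\le j\le L).$$

Take $d_j=\lceil n/(2L)\rceil$ for $j\ge2$ and give the remaining dimensions to $\lambda_1=1$. Then $d_1\ge n/2-L\ge n/4$, and Assumption 3.1 holds.

We claim that $(\tau,\Lambda)=(M/72,\,9\kappa^3)$ is a barrier. Let $p\in\mathcal P_b$ with $bh\le\tau$, and put $\mu=\max_j\|p(\lambda_j)\|$. By Lemma 3.2, $\|p(z)\|\le\sqrt2e^{M/2}\mu$ on $|z|=2$. Let $\tilde p$ be the Taylor polynomial of $p$ at $0$ of degree $M$. Cauchy's estimates give

$$\|p(\lambda)-\tilde p(\lambda)\|\le\sqrt2\,e^{M/2}2^{-M}\mu\le2\mu\qquad(0\le\lambda\le1).$$

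Hence $\|\tilde p(\lambda_j)\|\le3\mu$ for every $j$.

Let $\varphi_j$ be the Lagrange basis for the nodes $\lambda_j$. The signs of $\varphi_j(0)$ alternate, as do the values $\pm1$ of the rescaled Chebyshev polynomial $\mathcal T_M$ at the nodes. For $\kappa\ge9$, this gives

$$\sum_j|\varphi_j(0)|=\mathcal T_M\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^M\le e^{3M/\sqrt\kappa}\le3\kappa^3.$$

Thus $\|p(0)\|=\|\tilde p(0)\|\le9\kappa^3\mu$, which proves the claim.

Since $L^8\tau^6\le C\kappa^7\log^{14}\kappa$ and $m+1\le2n/\kappa^8$, Proposition 3.1 applies for large $\kappa$. We have $\Psi\le C\log\kappa$ and $\tau\ge\sqrt\kappa\log\kappa/72$, and both assertions follow. □

**The constant $\lambda_R$ on this instance.** For an $r\times n$ Gaussian sketch $R$, the constant of Anonymous (2026) is $\lambda_R=\lambda_{\min}\big(\mathbb E[H^{1/2}R^\top(RHR^\top)^{-1}RH^{1/2}]\big)$. Test it on a unit eigenvector $v$ for $1/\kappa$. We have $RHR^\top\succeq RE_1R^\top$, and the latter matrix is independent of $Rv$. The mean of the inverse Wishart distribution then gives $\lambda_R\le r/(\kappa(d_1-r-1))$, which is $O(r/(n\kappa))$ for $r\le n/\kappa^8$.

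### B.3 Proofs of Lemma 3.3 and Theorem 3.2(a)

**Proof of Lemma 3.3.** Fix $h\le1/(16L)$ and put $\eta=2Lh\le1/8$. By (3), $\lambda_j\|w(\lambda_j)\|\le\sqrt\eta\|\zeta\|$.

Given $p_b\in\mathcal P_b$, apply (2) repeatedly to obtain $p_i=p_{i-1}+\lambda w_i+\zeta_i$ for $1\le i\le b$, with $p_0=0$. Let $\pi_i$ project onto $\mathcal V_{i+1}\oplus\dots\oplus\mathcal V_K$. Then $\pi_ip_b(0)=\zeta_{i+1}+\dots+\zeta_b$ is an orthogonal sum, so Cauchy–Schwarz gives

$$\|p_b(\lambda_j)-p_i(\lambda_j)-\pi_ip_b(0)\|\le\sqrt{(b-i)\eta}\,\|\pi_ip_b(0)\|. \tag{9}$$

Note also that $(\pi_i\mathcal P_{i+l})_{l\ge0}$ is again an $h$-chain.

Let $\mathrm S(j,k)$ be the statement that $\|p(0)\|\le2\|p(\lambda_j)\|$ for every $h$-chain and every $p\in\mathcal P_b$ with $b\le k$. By (9) with $i=0$, $\mathrm S(1,k_1)$ holds for $k_1=\lfloor1/(4\eta)\rfloor$. This value satisfies $1/8\le k_1\eta\le1/4$.

*Extending the time.* Suppose that $\mathrm S(j,k)$ holds, and put $\Gamma=5+2\sqrt{k\eta}$. We claim that, for every integer $r\ge0$,

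$$\|p(0)\|\le\Gamma^r\|p(\lambda_j)\|\qquad(p\in\mathcal P_b,\ b\le rk). \tag{10}$$

The case $r=0$ is trivial. For $r\ge1$, take $i=\max\{b-k,0\}$. Applying $\mathrm S(j,k)$ to the projected chain gives $\|\pi_ip_b(0)\|\le2\|p_b(\lambda_j)\|$. Then (9) gives $\|p_i(\lambda_j)\|\le(\Gamma-2)\|p_b(\lambda_j)\|$. By induction on $r$,

$$\|p_b(0)\|\le\|p_i(0)\|+\|\pi_ip_b(0)\|\le\big(\Gamma^{r-1}(\Gamma-2)+2\big)\|p_b(\lambda_j)\|\le\Gamma^r\|p_b(\lambda_j)\|.$$

*Crossing a gap.* Suppose in addition that $j<L$, that $\Gamma^r\le\sqrt\gamma$, and that $\vartheta=rk\eta$ satisfies $\vartheta+\sqrt\vartheta\le\sqrt\gamma/2$. We claim that $\mathrm S(j+1,rk)$ holds. Let $p_b\in\mathcal P_b$ with $b\le rk$. Applying (9) and (10) to each $w_i$ yields

$$\|w_i(\lambda_{j+1})\|\le(1+\sqrt\vartheta)\|w_i(0)\|\le(1+\sqrt\vartheta)\sqrt\gamma\,\|w_i(\lambda_j)\|.$$

Since $\lambda_{j+1}=\lambda_j/\gamma$,

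$$\|p_b(\lambda_{j+1})-p_b(0)\|\le\sum_{i\le b}\lambda_{j+1}\|w_i(\lambda_{j+1})\|\le\frac{1+\sqrt\vartheta}{\sqrt\gamma}\sqrt\eta\sum_{i\le b}\|\zeta_i\|\le\frac{\vartheta+\sqrt\vartheta}{\sqrt\gamma}\|p_b(0)\|.$$

The last factor is at most $1/2$, which proves the claim.

*Choice of parameters.* Let $r_1=\lfloor\ell/(2\log6)\rfloor$, let $r_j=\lfloor\ell/(2L\log\ell)\rfloor$ for $j\ge2$, and let $k_{j+1}=r_jk_j$. Then $k_j\eta\le\ell^{L-1}$ for $j\le L$. For large $\gamma$, the value of $\Gamma$ is at most $6$ when $j=1$ and at most $\ell^L$ otherwise. Both conditions for crossing a gap therefore hold at every level, and $\mathrm S(L,k_L)$ follows. Finally, $k_Lh\ge r_1\cdots r_{L-1}/(16L)=\tau\ge1$. □

**Proof of Theorem 3.2(a).** The barrier of Lemma 3.3 has $\tau\le\ell^{L-1}$, so Proposition 3.1 applies when $m+1\le2n/\ell^{6L}$ and $\gamma$ is large. Here $\Psi=O_L(\log\ell)$ and $\tau=\Theta_L\big(\ell(\ell/\log\ell)^{L-2}\big)$. Hence $\overline\rho=O_L(\rho_L)$ a.s. □

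## C Methods with One Anchor That Attain the Bounds

By Markov's inequality and the Borel–Cantelli lemma, a bound $\mathbb E\|x_t-x_*\|^2=O(e^{-2\rho t})$ implies $\underline\rho\ge\rho$ a.s. We also use $\mathbb E[\xi\xi^\top g]=g$ and $\mathbb E\|\xi\xi^\top g\|^2=(n+2)\|g\|^2$.

### C.1 Proof of Theorem 3.1(b)

We include the standard argument for accelerated random search (Nesterov & Spokoiny, 2017). Let $\theta=1/((n+2)\sqrt\kappa)$. Given the iterate $x$ and the anchor $y$, initially zero, put $z=x+y$, $w=x-\theta y$ and $g=\nabla f(x)$. Update

$$w^+=x-\frac{\xi\xi^\top g}{n+2},\qquad z^+=(1-\theta)z+\theta x-\theta\kappa\,\xi\xi^\top g,$$

and set $y^+=(z^+-w^+)/(1+\theta)$ and $x^+=w^++\theta y^+$. Both $y^+$ and $x^+-x$ are combinations of $y$ and $\xi$ with coefficients determined by $\xi^\top g$. This is therefore an anchored method.

Smoothness gives $\mathbb Ef(w^+)\le f(x)-\|g\|^2/(2(n+2))$. Convexity of the squared norm and the identity $\theta(z-x)=x-w$ give

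$$\frac{\mathbb E\|z^+-x_*\|^2}{2\kappa}\le\frac{(1-\theta)\|z-x_*\|^2+\theta\|x-x_*\|^2}{2\kappa}+g^\top\big[(1-\theta)(w-x)+\theta(x_*-x)\big]+\frac{\|g\|^2}{2(n+2)}.$$

Add these inequalities, and use $f(x)+g^\top(w-x)\le f(w)$ and $f(x)+g^\top(x_*-x)+\|x-x_*\|^2/(2\kappa)\le0$. The quantity $f(w)+\|z-x_*\|^2/(2\kappa)$ then contracts in expectation by the factor $1-\theta$. Since $x$ is a convex combination of $w$ and $z$, we obtain $\underline\rho\ge\theta/2$. □

### C.2 Proof of Theorem 3.2(b)

The recursion follows Kelner et al. (2022). We describe procedures by their action on the error $e=x-x_*$. Write $|e|=(\mathbb E\|e\|^2)^{1/2}$, and let $e_{\le j}$, $e_{>j}$, and so on denote projections onto the corresponding eigenspaces. The symbol $\lesssim$ hides constants that depend only on $L$. Put $\epsilon=\ell^{-1/2}$.

The procedure $\mathrm{Step}(j,\delta)$ keeps $x$ fixed while it averages $\lceil(n+1)/\delta^2\rceil$ vectors $\xi\xi^\top\nabla f(x)$ in the anchor. It then subtracts $1/\lambda_j$ times the average from $x$ and clears the anchor. Its effect is

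$$e\mapsto(I-H/\lambda_j)e+\nu,\qquad |\nu|\le\delta|He|/\lambda_j. \tag{11}$$

The norms $\phi_j(e)=|e_{\le j}|+|He_{>j}|/\lambda_j$ satisfy

$$\phi_j(e)\le2|e|,\qquad |He_{\ge j}|\le\lambda_j\phi_j(e),\qquad \phi_j(e)\le|e_{\le j}|+\phi_{j+1}(e)/\gamma. \tag{12}$$

We construct procedures $\mathcal B_j$, $0\le j<L$, such that

$$|H(\mathcal B_je)_{\le j}|\lesssim\epsilon\lambda_{j+1}\phi_{j+1}(e),\qquad |\mathcal B_je-e|\lesssim|e_{\le j}|+\epsilon\phi_{j+1}(e). \tag{13}$$

The identity serves as $\mathcal B_0$.

**One round.** Given $\mathcal B_{j-1}$, let $\mathcal A_j$ apply $\mathcal B_{j-1}$ and then $\mathrm{Step}(j,\epsilon)$. For $e'=\mathcal B_{j-1}e$, (12) and (13) give $|e'-e|\lesssim\phi_j(e)$ and $|He'|\lesssim\lambda_j\phi_j(e)$. The matrix $I-H/\lambda_j$ annihilates the $j$-th eigenspace, and $|(I-H/\lambda_j)e'_{<j}|\le|He'_{<j}|/\lambda_j$. By (11) and (13),

$$|(\mathcal A_je)_{\le j}|\lesssim\epsilon\phi_j(e),\qquad |\mathcal A_je-e|\lesssim\phi_j(e). \tag{14}$$

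**Construction of $\mathcal B_j$.** For $2\le j<L$, let $\beta$ be $\epsilon$ times the constant in the first bound of (14). For $j=1$, let $\beta=1/2$. In both cases $\beta\le1/2$ for large $\gamma$. Let $R$ be the least integer with $\beta^{R-1}\le1/\gamma$.

Starting from $e^0=e$, apply $\mathcal A_j$ a total of $R$ times to obtain $e^1,\dots,e^R$. When $j=1$, replace all but the last application by the cheaper $\mathrm{Step}(1,1/2)$. Set $\mathcal B_je=\mathcal B_{j-1}e^R$.

Each of the $R$ rounds satisfies $|e^{i+1}_{\le j}|\le\beta\phi_j(e^i)$ and $|e^{i+1}-e^i|\lesssim\phi_j(e^i)$. Put

$$\Phi=\phi_{j+1}(e),\qquad \Delta=\sum_{i<R}|e^{i+1}-e^i|,\qquad \omega=(\Phi+2\Delta)/\gamma.$$

By (12), $\phi_j(e^i)\le|e^i_{\le j}|+\omega$ for $i\le R$. Hence

$$\phi_j(e^i)\le\beta^i|e_{\le j}|+2\omega,\qquad \Delta\lesssim|e_{\le j}|+R\omega.$$

Since $|e_{\le j}|\le\Phi$ and $R=O(\ell)=o(\epsilon\gamma)$, it follows that $\omega\lesssim\Phi/\gamma$ and $\Delta\lesssim|e_{\le j}|+\epsilon\Phi$.

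Both $\phi_j(e^{R-1})$ and $\phi_j(e^R)$ are thus $\lesssim\Phi/\gamma$, and (14) gives $|e^R_{\le j}|\lesssim\epsilon\Phi/\gamma$. Applying (13) for $\mathcal B_{j-1}$ to $e^R$ yields

$$|H(\mathcal B_je)_{<j}|\lesssim\epsilon\lambda_j\Phi/\gamma,\qquad |\mathcal B_je-e^R|\lesssim\epsilon\Phi/\gamma.$$

The $j$-th component of $\mathcal B_je$ is therefore also $\lesssim\epsilon\Phi/\gamma$. As $\lambda_j/\gamma=\lambda_{j+1}$, these estimates and the bound on $\Delta$ prove (13).

**Cost.** One $\mathrm{Step}(j,\epsilon)$ uses $O(n\ell)$ rows, and so does $\mathcal B_1$. For $j\ge2$ we have $R=O_L(\ell/\log\ell)$. Thus $\mathcal A_L$ uses $O_L\big(n\ell(\ell/\log\ell)^{L-2}\big)$ rows.

Since $\phi_L(e)=|e|$, (14) gives $|\mathcal A_Le|\le\ell^{-1/3}|e|$ for large $\gamma$. Repeat $\mathcal A_L$ indefinitely. By (11), the value of $|e|$ within a repetition is at most a fixed multiple of its value at the start of that repetition. Therefore

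$$\underline\rho\ \gtrsim\ \frac{\log\ell}{n\ell(\ell/\log\ell)^{L-2}}=\rho_L\quad\text{a.s.}\qquad\square$$
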